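# On Gradient Coding with Maximal Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** In gradient coding with partial recovery, the master computes the sum of a guaranteed fraction of the gradients. We ask how much communication it needs to compute the sum of *all* the gradients held by the non-straggling workers, each counted once, when the workers do not know who straggles. For the cyclic assignment with $r$ data subsets per worker, $n\ge 2r$ workers and at most $s$ stragglers, one message per worker is known to suffice when $s<r$. We show that for $r\le s\le(2-\eta)r$, with $\eta>0$ fixed, the optimal communication load is $\frac12\log_2(s-r+2)+O_\eta(1)$. For $s\ge 2r-2$, it is exactly the piecewise linear interpolation of $\log_2(r+1)$ between powers of two. The lower bounds hold for real linear schemes and for arbitrary zero-error schemes over finite fields. The matching schemes are linear and code across gradient coordinates. Without such coding, the intermediate regime costs an additional $\frac14\log_2\log_2(s-r+2)+O_\eta(1)$, and the load for $s\ge 2r-2$ is $\lceil\log_2(r+1)\rceil$ whenever $r+1$ divides $n$. We also find the asymptotically optimal communication load of scalar linear schemes that meet the known computation bound with equality, for fixed replication $2\le y\le\min(s,n-s)$.

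## I. Introduction

Distributed gradient descent tolerates slow workers, or stragglers, by giving each data subset to several workers. This redundancy creates a second problem. The gradients computed by the workers that respond overlap, and the master must remove the duplicates using messages that were formed before anyone knew which workers would respond. This paper studies the communication cost of doing so.

### A. Gradient Coding

Tandon et al. [2] showed that if each worker holds $r$ cyclically consecutive data subsets, one linear combination per worker yields the full gradient sum despite any $r-1$ stragglers. Later constructions for the cyclic assignment use MDS codes [3] or binary coefficients [5]. Ye and Abbe [4] shortened the messages by coding across gradient coordinates. These guarantees end before $r$ stragglers, because $r$ stragglers can remove every copy of a data subset.

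### B. Approximate Gradient Coding and Partial Recovery

One way to go further is to accept an $\ell_2$ error in the coefficients of the gradients [3], [6], [7]. Another is to keep the coefficients in $\{0,1\}$ and omit some gradients [1], [8]. Sarmasarkar, Lalitha and Karamchandani [1] formulated the worst-case version of the latter problem.

Their lower bound on the computation load counts the gradients held by the non-stragglers, and their combinatorial schemes recover the sum of all of these, using many messages. Their cyclic schemes use one or two messages and, under arithmetic conditions on the parameters, recover a sum of $n-s+r-1$ gradients. This is everything available when the $s$ stragglers are consecutive, but for other patterns many more gradients may have been computed. Su, Sukhnandan and Li [9] adapt to the pattern by adding the sums from a largest set of workers with disjoint data. This too can discard much of the computation. For large $r$, non-stragglers spaced $r-1$ apart hold the whole dataset, while a disjoint subfamily holds only about half of it.

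We ask how many messages are needed so that no computed gradient is ever discarded, and call this property *maximal recovery*. It is trivial for fractional repetition [2], where any two workers have equal or disjoint data. To our knowledge it has not been studied for the cyclic assignment with $s\ge r$, where the evident solution sends all $r$ gradients separately.

### C. Our Contributions

Logarithms are to base 2. For $t=2^d(1+\theta)$, with integer $d\ge0$ and $0\le\theta<1$, put
$$\operatorname{Lg}t=d+\theta .$$
Then $\log t-0.09<\operatorname{Lg}t\le\log t$ and $\operatorname{Lg}2t=\operatorname{Lg}t+1$. Items (a)–(c) concern the cyclic assignment with $n\ge2r$ and are summarized in Table I.

(a) Theorem 1 gives lower bounds on the communication load of maximal recovery. They apply to nonlinear encoders as well as linear ones.

(b) Theorem 2 gives a scheme of load $\operatorname{Lg}(r+1)$ that has maximal recovery for every straggler pattern. It is exactly optimal for all $s\ge2r-2$.

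(c) Theorem 3 shows that for $r\le s\le(2-\eta)r$, each doubling of the number of stragglers in excess of $r$ costs half a message, up to a bounded additive term. Consequently, if $s=\lfloor\sigma r\rfloor$ with $\sigma$ fixed and $r\to\infty$, the optimal load divided by $\log r$ tends to $0$ for $\sigma\le1$, to $\frac12$ for $1<\sigma<2$, and to $1$ for $\sigma\ge2$.

(d) Theorem 4 treats scalar schemes that meet the computation bound of [1] with equality. For fixed replication $2\le y\le\min(s,n-s)$ and $n\to\infty$, it determines the asymptotically optimal communication load, which is smaller than that of [1, Theorem 3] by a factor of $y-1$.

| Stragglers | Optimal load $m^*$ | Optimal scalar load $m_{\rm sc}$ | Source |
|---|---|---|---|
| $s\le r-1$ | at most $1$ | $1$ | [2] |
| $r\le s\le(2-\eta)r$ | $\frac12\log\Delta+O_\eta(1)$ | $\frac12\log\Delta+\frac14\log\log\Delta+O_\eta(1)$ | Theorems 1–3 |
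| $s\ge2r-2$ | $\operatorname{Lg}(r+1)$ | $\lceil\log(r+1)\rceil$ if $r+1$ divides $n$ | Theorems 1, 2 |

*Table I. Maximal recovery under the cyclic assignment, with $n\ge2r$ and $\Delta=s-r+2$.*

Some combinatorial ingredients are known. Splitting an interval at a lowest common ancestor is a standard device for range queries [10]. It is closely related to covering a triangular matrix by rectangles, which goes back to Hansel and Krichevskii. Chistikov et al. [11] solved the fractional covering problem, and Claim 1 below is a translation-invariant analogue of their bound, resting on the same doubling idea. Coverings that use each row and column few times were studied by Javadi et al. [12]. Damásdi et al. [13] found their exact threshold $\binom{2t}{t}$, and our scalar trees follow their recursion.

The new ingredients are the entropy argument that reduces arbitrary gradient codes to such covering constraints, the polynomial code that meets the constraints exactly, and the superposition that halves the load below $2r$ stragglers.

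## II. Problem Formulation

There are $n$ workers $W_i$ and $k$ data subsets $D_p$, with partial gradients $g_p\in\mathbb F^L$. Worker $W_i$ is assigned an index set $E_i$ and transmits $M_i$, a fixed function of $(g_p)_{p\in E_i}$. There is no feedback from the master. We consider three kinds of gradient coding (GC) schemes with *communication load* $m$.

- **Scalar:** $\mathbb F=\mathbb R$, and $M_i$ consists of at most $m$ linear combinations of the gradients. This is the model of [1].
- **Vector-linear:** $\mathbb F=\mathbb R$, and $M_i$ consists of at most $mL$ linear combinations of the coordinates of the gradients.
- **General:** $\mathbb F=\mathbb F_q$, and $M_i$ is any function taking at most $q^{mL}$ values.

**Definition II.1** (Maximal recovery). A GC scheme is *$s$-maximal* if, for every set $T$ of at least $n-s$ workers, the messages $(M_i)_{i\in T}$ determine
$$\sum_{p\,\in\,\bigcup_{i\in T}E_i}g_p .$$

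**Definition II.2** (Cyclic assignment). Here $k=n$ and $E_i=\{i,\dots,i+r-1\}$, with indices modulo $n$. We write $m_{\rm sc}$ for the least load of an $s$-maximal scalar scheme with this assignment. We write $m^*$ for the infimum of the load over $s$-maximal vector-linear and general schemes, over all $L$ and $q$.

Thus $m^*\le m_{\rm sc}$. All our upper bounds on $m^*$ use vector-linear schemes. Sections III–V assume the cyclic assignment, $n\ge2r$ and $s<n$.

We write $G[a,b)=g_a+\dots+g_{b-1}$, and call the boundary between $D_{p-1}$ and $D_p$ *cut $p$*. We also put
$$\kappa(N)=\min\Big\{t\ge 0:\binom{2t}{t}\ge N\Big\}.$$
Then $\kappa(2N)\le\kappa(N)+1$. Stirling's formula gives $\kappa(N)=\frac12\log N+\frac14\log\log N+O(1)$ for $N\ge2$.

## III. Lower Bounds on the Communication Load

**Theorem 1.** *Consider the cyclic assignment with $n\ge2r$.*

1. *If $r-1\le s\le2r-2$, then $m^*\ge1+\frac12\operatorname{Lg}(s-r+2)$ and $m_{\rm sc}\ge\kappa(s-r+3)$.*
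2. *If $s\ge2r-2$, then $m^*\ge\operatorname{Lg}(r+1)$ and $m_{\rm sc}\ge\lceil\log(r+1)\rceil$.*

To prove this, we apportion the information in each message among the cuts. The next lemma says that two workers whose windows overlap must place a full unit of information on common cuts.

**Lemma 1.** *Let $s\ge r-1$ and $Z=\min(s-r+2,r)$. For any $s$-maximal cyclic scheme of load $m$, there are numbers $\lambda_i(u)\in[0,1]$ for $0\le u\le r$, and $\rho_i(v)\in[0,1]$ for $0\le v<Z$, such that*
$$\sum_u\lambda_i(u)\le m,\qquad \sum_v\rho_i(v)\le m,\qquad \lambda_i(r-v)\le\rho_i(v), \tag{1}$$
*and, whenever $1\le z\le Z$ and $j=i+r+1-z$,*
$$\sum_{u+v=z-1}\min\{\lambda_j(u),\rho_i(v)\}\ge1. \tag{2}$$
*For a scalar scheme, all these numbers lie in $\{0,1\}$.*

*Proof.* For a general scheme, let the $X_p$ be independent and uniform on $\mathbb F_q^L$, and let $H$ be entropy to base $q^L$. For a real linear scheme, let the $X_p$ be vectors of indeterminates, and let $H$ be the rank of a family of linear forms divided by $L$. In both cases $H(X_p)=1$, the chain rule holds, and conditional mutual information is nonnegative.

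Give $W_i$ the inputs $g_p=X_{p+1}-X_p$, so that $M_i$ is a function of $X_i,\dots,X_{i+r}$. Put $a=i+r-Z$ and $A_i=(M_i,X_i,\dots,X_a)$. Define
$$\lambda_i(u)=I(M_i;X_{i+u}\mid X_{>i+u}),\qquad \rho_i(v)=I(A_i;X_{i+r-v}\mid X_{>i+r-v}).$$
These numbers depend only on the encoder of $W_i$, and conditioning on further independent variables beyond $X_{i+r}$ does not change them.

By the chain rule, $\sum_u\lambda_i(u)\le H(M_i)\le m$ and
$$\sum_v\rho_i(v)=I(A_i;X_{>a})=I(M_i;X_{>a}\mid X_i,\dots,X_a)\le m .$$
The last inequality in (1) holds because $A_i$ contains $M_i$. For a scalar scheme we may take $L=1$, and then all the numbers are integers.

To prove (2), fix $i$ and $z$, so that $a<j\le i+r$. Set $g_p=X_{p+1}-X_p$ for $i\le p<i+2r$, and set all other gradients to zero. This is consistent because $n\ge2r$.

The block $B=\{a,\dots,i+r\}$ is covered by $E_i\cup E_j$. Exactly $Z+r$ workers hold an element of $B$, including $W_i$ and $W_j$. Let the other $Z+r-2\le s$ of them straggle. Put
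$$U=(M_i,g_i,\dots,g_{a-1}),\qquad V=(M_j,g_{i+r+1},\dots,g_{i+2r-1}).$$
The pair $(U,V)$ determines every gradient outside $B$, and hence the message of every non-straggler. By maximal recovery, it determines
$$\sum_{p\in B}g_p=X_{i+r+1}-X_a .$$
Any single $X_p$ is independent of the family of all gradients. Therefore
$$I(U,X_a;\,V,X_{i+r+1})=(H(U)+1)+(H(V)+1)-(H(U,V)+1)\ge1 .$$

Now $(U,X_a)$ and $A_i$ determine each other, as do $(V,X_{i+r+1})$ and $(M_j,X_{>i+r})$. Also, $A_i$ is independent of $X_{>i+r}$. Hence the function
$$\phi(p)=I(A_i;M_j\mid X_{>p})$$
satisfies $\phi(i+r)\ge1$. It satisfies $\phi(j-1)=0$, since $M_j$ is a function of $X_{\ge j}$. For $j\le p\le i+r$, the chain rule gives both
$$\phi(p)\le I(A_i,X_p;M_j\mid X_{>p})=\lambda_j(p-j)+\phi(p-1)$$
and
$$\phi(p)\le I(A_i;M_j,X_p\mid X_{>p})=\rho_i(i+r-p)+\phi(p-1).$$
Taking the smaller bound and summing over $p$ proves (2). ∎

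For a sequence $\xi$, let $F_\xi(t)=\int_0^t\xi(\lfloor\tau\rfloor)\,d\tau$. The following claim is proved in Appendix A.

**Claim 1.** *Suppose that $\xi(0),\dots,\xi(Z-1)\ge0$ satisfy*
$$\sum_{u+v=z-1}\min\{\xi(u),\xi(v)\}\ge1\qquad(1\le z\le Z). \tag{3}$$
*Then $F_\xi(t)\ge1+\frac12\operatorname{Lg}t$ for all real $t\in[1,Z]$. For the sequence*
$$\omega(u)=2^{-\lceil\log(u+1)\rceil},$$
*both (3) and this conclusion hold with equality, for every $Z$.*

*Proof of Theorem 1.* Let $\bar\lambda$ and $\bar\rho$ be the averages of $\lambda_i$ and $\rho_i$ over the $n$ workers. Since the minimum is concave, (2) holds for $\bar\lambda$ and $\bar\rho$. Averaging it with the same inequality with $u$ and $v$ exchanged shows that $\xi=(\bar\lambda+\bar\rho)/2$ satisfies (3).

*Part 1.* Here $Z=s-r+2$. By (1) and Claim 1,
$$m\ge F_\xi(Z)\ge1+\tfrac12\operatorname{Lg}Z .$$

For a scalar scheme and $0\le t\le Z$, define the sets of integers
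$$\mathcal A_t=\{t-1-v:\rho_{t-1-r}(v)=1\},\qquad \mathcal B_t=\{t+u:\lambda_t(u)=1\}.$$
Each has at most $m$ elements, and $\mathcal A_t\cap\mathcal B_t=\emptyset$. For $t'<t$, inequality (2) with $z=t-t'$ gives $\mathcal A_t\cap\mathcal B_{t'}\ne\emptyset$. The skew Bollobás theorem [14] states that a sequence of pairs with these three properties has length at most $\binom{2m}{m}$. Thus $\binom{2m}{m}\ge Z+1=s-r+3$.

*Part 2.* Here $Z=r$. Put $x(0)=1$ and $x(u)=\bar\rho(r-u)$ for $1\le u\le r$. By (1), we have $\sum_{u=0}^r x(u)\le m+1$ and $x\ge\bar\lambda$. So $\xi'(u)=(x(u)+x(r-u))/2$ is at least $\xi(u)$ for $u<r$, and therefore satisfies (3). Since $\xi'(u)=\xi'(r-u)$, Claim 1 gives
$$m+1\ge\sum_{u=0}^r\xi'(u)=2F_{\xi'}\Big(\frac{r+1}2\Big)\ge2+\operatorname{Lg}\frac{r+1}2=1+\operatorname{Lg}(r+1).$$
Finally, $m_{\rm sc}$ is an integer and $\lceil\operatorname{Lg}(r+1)\rceil=\lceil\log(r+1)\rceil$. ∎

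## IV. Cyclic GC Schemes for Any Number of Stragglers

**Theorem 2.** *For the cyclic assignment with $n\ge2r$, there exist the following schemes, each of which is $s$-maximal for all $s$ simultaneously:*

1. *a vector-linear scheme with load $\operatorname{Lg}(r+1)$ and $L=2^{\lceil\log r\rceil}$;*
2. *a scalar scheme with load at most $2\kappa(r)+5$;*
3. *if $r+1$ divides $n$, a scalar scheme with load $\lceil\log(r+1)\rceil$ and coefficients in $\{0,1\}$.*

*In particular, $m^*=\operatorname{Lg}(r+1)$ whenever $s\ge2r-2$.*

All three constructions recover the sum over the overlap of two windows. We isolate this task, since Section V needs it too.

**Definition IV.1** (Overlap code). An *overlap code of depth $Z\le r$ and size $\mu$* gives each worker $W_i$ two linear messages of load at most $\mu$ each. The message $P_i$ depends only on its first $Z-1$ gradients, and $Q_i$ only on its last $Z-1$. Whenever $1\le i+r-j<Z$, the pair $(Q_i,P_j)$ must determine $G[j,i+r)$.

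**Lemma 2.** *For $1\le Z\le r$, there is a vector-linear overlap code of depth $Z$ and size $\frac12\operatorname{Lg}Z$, and a scalar one of depth $Z$ and size $\kappa(Z)+2$.*

*Proof.* **Vector-linear code.** Let $L=2^{\lceil\log Z\rceil}$, and regard each gradient as the coefficient vector of a polynomial of degree less than $L$. Fix $nL$ distinct reals $\gamma_{p,1},\dots,\gamma_{p,L}$, for $p\in\mathbb Z_n$. To send a polynomial *at cut $p$ with weight $x$* means to send its values at $\gamma_{p,1},\dots,\gamma_{p,xL}$. Define:

- $P_j$ consists of $G[j,j+u)$ at cut $j+u$ with weight $\omega(u)$, for $1\le u<Z$.
- $Q_i$ consists of $G[i+r-v,i+r)$ at cut $i+r-v$ with weight $\omega(v)$, for $1\le v<Z$.

By Claim 1, each has load $F_\omega(Z)-1=\frac12\operatorname{Lg}Z$.

Suppose $1\le i+r-j<Z$, and consider a cut $p=j+u=i+r-v$ with $u,v\ge0$. We have
$$G[j,i+r)=G[j,p)+G[p,i+r),$$
where an empty sum is known to be zero. So $(Q_i,P_j)$ gives $G[j,i+r)$ at cut $p$ with weight $\min\{\omega(u),\omega(v)\}$. By Claim 1, these weights add up to 1. We thus know the polynomial at $L$ distinct points and can interpolate it.

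**Scalar code.** For $1\le N\le\binom{a+b}{a}$, there is a full binary tree with $N$ leaves in which every root-to-leaf path has at most $a$ left edges and at most $b$ right edges. This follows by induction from Pascal's rule.

Partition the cycle into blocks of consecutive data subsets, with lengths in $[Z,2Z)$. On each block, place such a tree with $a=b=\kappa(2Z)$, whose leaves are the data subsets in order. Identify each internal node with the cut that separates its two subtrees, and extend this structure periodically to $\mathbb Z$.

For a leaf $x$, let $C^+(x)$ consist of the right boundary of its block and its ancestors that lie to its right. Define $C^-(x)$ in the same way on the left. Each set has at most $\kappa(2Z)+1\le\kappa(Z)+2$ elements. They have the following property.

> (∗) If leaves $x<x'$ lie in the same block or in adjacent blocks, then $C^+(x)\cap C^-(x')$ contains a cut $p$ with $x<p\le x'$.

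Indeed, we can take their lowest common ancestor or the common boundary of their blocks. Now let
$$P_j=\big(G[j,p):p\in C^+(j-1),\ p<j+Z\big),$$
$$Q_i=\big(G[p,i+r):p\in C^-(i+r),\ p>i+r-Z\big).$$
If $1\le i+r-j<Z$, no whole block lies strictly between the leaves $j-1$ and $i+r$. Then (∗) gives a cut $p\in[j,i+r]$ such that $P_j$ contains $G[j,p)$ and $Q_i$ contains $G[p,i+r)$. ∎

*Proof of Theorem 2.* List the non-stragglers as $i_1<\dots<i_t<i_{t+1}=i_1+n$. The union of their windows is the disjoint union of the intervals $[i_b,\min\{i_{b+1},i_b+r\})$, for $1\le b\le t$. The required sum is therefore
$$\sum_{b=1}^tG[i_b,i_b+r)\;-\sum_{b:\ i_{b+1}<i_b+r}G[i_{b+1},i_b+r). \tag{4}$$
So it suffices that each worker's message determine its *window sum* $G[i,i+r)$ and the two messages of an overlap code of depth $r$. Sending these three items separately proves part 2.

For part 1, let $x(u)=\omega(\min\{u,r-u\})$. Worker $W_i$ sends $G[i,i+u)$ at cut $i+u$ with weight $x(u)$, for $1\le u\le r$. Since $x(r)=1$, this determines the window sum. Subtracting from the window sum then gives $G[i+u,i+r)$ at cut $i+u$ with weight $x(u)$. As $x(u)=\max\{\omega(u),\omega(r-u)\}$, the message determines both $P_i$ and $Q_i$ of the vector-linear overlap code. Its load is
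$$\sum_{u=0}^rx(u)-1=2F_\omega\Big(\frac{r+1}2\Big)-1=\operatorname{Lg}(r+1).$$

For part 3, use blocks of length $r+1$, each carrying the same tree of depth $\lceil\log(r+1)\rceil$. Put
$$K_i=C^+(i-1)\cup C^-(i+r).$$
The leaves $i-1$ and $i+r$ occupy the same position in adjacent blocks. So $K_i$ consists of the common boundary of these blocks and one cut for each ancestor of that position. Hence $K_i\subseteq[i,i+r]$ and $|K_i|\le\lceil\log(r+1)\rceil+1$. Property (∗), applied to consecutive leaves, shows that $i$ and $i+r$ belong to $K_i$.

Worker $W_i$ sends the $|K_i|-1$ sums between consecutive cuts of $K_i$. These give its window sum. For $i<j<i+r$, property (∗) applied to the leaves $j-1$ and $i+r$ gives a cut $p\in K_j\cap K_i$. The master then obtains $G[j,p)$ from $W_j$ and $G[p,i+r)$ from $W_i$, so it can evaluate (4). ∎

**Example 1.** Table II shows part 3 for $n=8$ and $r=3$. If only $W_1$ and $W_3$ respond, they share cut 4, and the master computes $g_1+(g_2+g_3)+(g_4+g_5)$. By Theorem 1, no scheme with load below 2 is $4$-maximal for this assignment, even with nonlinear encoding.

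| Worker | Cuts $K_i$ | Messages |
|---|---|---|
| $W_0$ | $0,2,3$ | $g_0+g_1,\ \ g_2$ |
| $W_1$ | $1,2,4$ | $g_1,\ \ g_2+g_3$ |
| $W_2$ | $2,4,5$ | $g_2+g_3,\ \ g_4$ |
| $W_3$ | $3,4,6$ | $g_3,\ \ g_4+g_5$ |

*Table II. An optimal scheme for $n=8$, $r=3$, $s\ge4$. The other four rows are obtained by adding 4 to every index, modulo 8.*

## V. Cyclic GC Schemes for an Intermediate Number of Stragglers

In Section IV, each worker pays separately for the two ends of its window. With fewer than $2r$ stragglers, some additional messages confine the unknown gradients to one short arc. A worker can then add the messages for its two ends, because the master can cancel the end that lies outside the arc.

**Theorem 3.** *Consider the cyclic assignment with $n\ge2r$ and $r\le s\le2r-2$. Then*
$$m^*\le\tfrac12\operatorname{Lg}(s-r+2)+6+\frac{4r}{2r-1-s},\qquad m_{\rm sc}\le\kappa(s-r+3)+8+\frac{4r}{2r-1-s}.$$

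If also $s\le(2-\eta)r$, the last term is at most $8/\eta$. Both bounds are then within $O_\eta(1)$ of Theorem 1.

Throughout this section, put
$$e=s-r+1,\qquad w=r-e=2r-1-s,\qquad c=\lceil2r/w\rceil+1 .$$
The following lemma is proved in Appendix B.

**Lemma 3.** *Let each worker send $c$ linear combinations of its gradients, with all the coefficients algebraically independent over $\mathbb Q$. For any set of at most $s$ stragglers, the received combinations determine every $g_p$ outside a possibly empty cyclic interval $J$ with*
$$|J|<e+\tfrac12\min(e,w).$$

*Proof of Theorem 3.* The proof has three steps.

**Step 1: Encoding.** Let $h=\lceil w/2\rceil$ and $Z=\min(h,2e)$. Call the multiples of $h$ in $\{0,\dots,n-1\}$ *grid cuts*. Fix an overlap code of depth $Z$ and size $\mu$, and pad $P_i$ and $Q_i$ with zeros to equal length. Worker $W_i$ sends:

1. its window sum;
2. the $c$ combinations of Lemma 3;
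3. $G[i,p)$ for each grid cut $p\in[i,i+r]$;
4. $P_i+Q_i$.

Consecutive grid cuts are $h$ apart, except for one gap that may be shorter. So item 3 has at most $r/h+2$ messages, and the total load is at most $\mu+5+4r/w$.

Since $Z\le2e$, Lemma 2 allows $\mu\le\frac12\operatorname{Lg}(e+1)+\frac12$ in the vector-linear case and $\mu\le\kappa(e+2)+3$ in the scalar case. These give the stated loads.

**Step 2: Reduction to one overlap.** The master first decodes every gradient outside the interval $J$ of Lemma 3. If $J$ is empty, it is done. Otherwise write $J=[a,b)$. The bound on $|J|$ implies
$$|J|<2e,\qquad r-|J|\ge h. \tag{5}$$
It remains to compute the sum over the part of $J$ that the non-stragglers cover.

The workers that meet $J$ have indices in $(a-r,b)$, and these indices are distinct modulo $n$. Those in $(a-r,a]$ cover a prefix of $J$. Those in $(a,b)$ cover a suffix, because $|J|<r$.

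Let $i$ be the largest non-straggler of the first kind, and $j$ the smallest of the second kind. The covered part of $J$ is $(E_i\cup E_j)\cap J$. From the window sums and the decoded gradients, the master knows the sums over $E_i\cap J$ and over $E_j\cap J$. This suffices if $i$ or $j$ does not exist, if $i+r\ge b$, or if $i+r\le j$. In the remaining case,
$$a<j<i+r<b,$$
and the master needs only the overlap sum $G[j,i+r)$.

**Step 3: Decoding the overlap.** If $i+r-j\ge h$, there is a grid cut $p\in[j,i+r]$. Items 1 and 3 then give $G[j,p)$ and $G[p,i+r)$.

Otherwise $i+r-j<h$. By (5) we also have $i+r-j<2e$, so $i+r-j<Z$. Moreover,
$$a-i>r-|J|\ge Z\qquad\text{and}\qquad j+r-b>r-|J|\ge Z .$$
Thus the first $Z$ gradients of $W_i$ and the last $Z$ gradients of $W_j$ lie outside $J$ and are known. The master computes $P_i$ and $Q_j$ from them. Subtracting these from item 4 gives $Q_i$ and $P_j$, which determine $G[j,i+r)$. ∎

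## VI. GC Schemes with Least Computation Load

We now leave the cyclic assignment. In the terminology of [1], a scalar scheme is an *$(\alpha,s)$-feasible $(n,k,m,l)$ GC scheme* if each worker holds at most $lk$ of the $k$ data subsets and sends $m$ messages, and any $n-s$ workers yield the sum of at least $\alpha k$ distinct gradients.

By [1, Theorem 1], load $l=y/n$ with integer $y$ forces $1-\alpha\ge\binom sy/\binom ny$. When $y$ and $n$ are coprime, [1, Theorem 3] attains equality with $1+\frac{y-1}y\binom{n-1}{y-1}$ messages. We show that equality forces the master to use every available gradient, and that inclusion–exclusion does this at asymptotically optimal cost.

**Theorem 4.** *Let $2\le y\le\min(s,n-s)$ and $\alpha=1-\binom sy/\binom ny$. The least $m$ for which an $(\alpha,s)$-feasible $(n,k,m,y/n)$ GC scheme exists, for some $k$, satisfies*
$$\frac1n\binom ny\le m\le\Big\lceil\frac1n\sum_{j=1}^y\binom nj\Big\rceil .$$
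*For fixed $y$ and $n\to\infty$, both sides are $(1+o(1))\frac1y\binom{n-1}{y-1}$.*

*Proof.* Let $N_p$ be the set of workers that hold $D_p$.

For the upper bound, let $N_p$ run over all $y$-subsets of the workers, as in [1]. For each set $Y$ of between $1$ and $y$ workers, put $G_Y=\sum_{p:\,Y\subseteq N_p}g_p$. Every member of $Y$ can compute $G_Y$, and we let exactly one member send it.

Sharing each $Y$ equally among its members gives every worker the fractional load $\frac1n\sum_{j=1}^y\binom nj$. By integrality of network flows, there is an integral choice of senders with load at most the ceiling of this number. If $T$ is the set of non-stragglers, the master receives $G_Y$ for every such $Y\subseteq T$ and computes
$$\sum_{\substack{Y\subseteq T\\1\le|Y|\le y}}(-1)^{|Y|+1}G_Y=\sum_{p:\ N_p\cap T\ne\emptyset}g_p .$$
For $|T|=n-s$, this is a sum of $\binom ny-\binom sy=\alpha k$ gradients.

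For the lower bound, let $S$ be a uniformly random set of $s$ workers. It contains $d$ given workers with probability $f(d)=\binom sd/\binom nd$, which is non-increasing in $d$. The second difference $f(d-1)-2f(d)+f(d+1)$ is the probability that $S$ contains $d-1$ given workers and avoids two others. It is nonnegative, and it is positive at $d=y$. Hence there is $\tau>0$ such that
$$f(d)\ge f(y)-\tau(d-y),$$
with equality only at $d=y$.

The average of $|N_p|$ is at most $y$. So the expected fraction of $p$ with $N_p\subseteq S$ is at least $f(y)=1-\alpha$, while feasibility says that this fraction never exceeds $1-\alpha$. It follows that $|N_p|=y$ for every $p$, and that every $S$ contains exactly $(1-\alpha)k$ of the sets $N_p$. When $S$ straggles, the master must therefore recover exactly the coefficient vector $u_S=(\mathbf 1[N_p\not\subseteq S])_p$.

By Gottlieb's theorem [15], the inclusion matrix of $y$-sets against $s$-sets has real rank $\binom ny$ when $y\le s\le n-y$. Thus the counts inside the $s$-sets determine how often each $y$-set occurs among the $N_p$. The counts are constant, so all $y$-sets occur equally often.

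The span of the $u_S$ contains their sum, which is a positive multiple of the all-ones vector. It therefore contains every vector $(\mathbf 1[N_p\subseteq S])_p$, and so has dimension at least $\binom ny$. This span lies in the span of the $nm$ encoding vectors, which gives $nm\ge\binom ny$. ∎

## VII. Discussion

For the cyclic assignment with $n\ge2r$, the cost of using every computed gradient grows logarithmically in the excess of $s$ over $r$, and it stops growing by $s=2r-2$. Several points remain open.

a) When $s<2r-2$ and $2r-s=O(r/\log r)$, our bounds do not determine the leading constant. They place $m^*$ between $(\frac12-o(1))\log r$ and $\log(r+1)$.

b) When $s\ge2r-2$ and $r+1$ does not divide $n$, our bounds on $m_{\rm sc}$ differ by $\frac12\log\log r+O(1)$.

c) We have not treated $r>n/2$, where two windows can overlap at both ends.

d) We have assumed exact arithmetic. The scalar schemes of Theorems 2 and 4 use only additions and subtractions. The other schemes use interpolation or generic coefficients, and we have not analyzed their numerical conditioning.

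## Appendix A. Proof of Claim 1

Let $z\in[1,Z]$ be an integer. As $(u,v)$ ranges over $u+v=z-1$, the value $\max(u,v)$ takes each integer in $[z/2,z-1]$ twice. If $z$ is odd, it also takes the value $(z-1)/2$ once. Therefore
$$2\big(F_\xi(z)-F_\xi(z/2)\big)=\sum_{u+v=z-1}\xi(\max(u,v))\ge\sum_{u+v=z-1}\min\{\xi(u),\xi(v)\}. \tag{6}$$
The function $t\mapsto F_\xi(t)-F_\xi(t/2)$ is affine between consecutive integers. By (3) and (6), it is at least $\frac12$ on all of $[1,Z]$. The case $z=1$ of (3) gives $\xi(0)\ge1$, so $F_\xi(t)\ge t$ on $[0,1]$. For $t=2^d(1+\theta)\le Z$, halving $d+1$ times yields
$$F_\xi(t)\ge\frac{d+1}2+F_\xi\Big(\frac{1+\theta}2\Big)\ge1+\frac{d+\theta}2 .$$

The function $\omega(\lfloor\tau\rfloor)$ equals $1$ on $[0,1)$ and $2^{-d-1}$ on $[2^d,2^{d+1})$. Integrating gives $F_\omega(t)=t$ on $[0,1]$ and $F_\omega(t)=1+\frac12\operatorname{Lg}t$ for $t\ge1$. So for $\xi=\omega$, the left side of (6) equals 1 for every $z\ge1$. Since $\omega$ is non-increasing, (6) is an equality, and hence so is (3). ∎

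## Appendix B. Proof of Lemma 3

Let $T$ be the set of non-stragglers. Consider the coefficient matrix of their combinations, which has one column for each data subset. For a set $Y$ of columns, let $N(Y)$ be the set of all workers that hold an element of $Y$, and put
$$\delta(Y)=|Y|-c\,|N(Y)\cap T| .$$
The function $\delta$ is supermodular.

The nonzero entries of the matrix are algebraically independent. So a set of columns is linearly independent exactly when it can be matched to distinct rows through nonzero entries [16]. By Hall's theorem, $Y$ is independent if and only if $\delta(Y')\le0$ for all $Y'\subseteq Y$. In particular, every circuit (minimal dependent set) $C$ has $\delta(C)>0$.

Let $B$ be the union of all circuits. Every kernel vector is supported on $B$, so each $g_p$ with $p\notin B$ is determined. We may assume that $B\ne\emptyset$. If a circuit $C$ is not contained in $Y$, then $Y\cap C$ is independent, and so
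$$\delta(Y\cup C)\ge\delta(Y)+\delta(C)-\delta(Y\cap C)>\delta(Y).$$
Adding the circuits one at a time gives $\delta(B)>0$. Since at most $s$ workers straggle,
$$|N(B)|<s+|B|/c. \tag{7}$$

Let $d_1,\dots,d_{|B|}$ be the cyclic distances between consecutive elements of $B$, which add up to $n$. Under the cyclic assignment,
$$|N(B)|=\sum_t\min(d_t,r). \tag{8}$$
If every $d_t\le r$, then (7) and (8) give $(n-s)/n<1/c$. This is impossible, because
$$\frac{n-s}n\ge1-\frac s{2r}=\frac{w+1}{2r}>\frac1c .$$
So some distance exceeds $r$, and (8) gives $|N(B)|\ge|B|+r-1$. Together with (7), this gives $|B|(1-1/c)<e$. Since $e,w\le r$, we obtain
$$\frac{|B|}c<\frac e{c-1}\le\frac{ew}{2r}\le\frac12\min(e,w).$$

Substituting in (7) gives $|N(B)|<s+\frac12\min(e,w)<2r$. By (8), exactly one distance is at least $r$. Let $J$ be the cyclic interval containing $B$ that is spanned by the other distances. Using (8) once more,
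$$|J|=|N(B)|-r+1<e+\tfrac12\min(e,w).$$
This proves the lemma. ∎
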